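# Recursive deflation for grid and planar matrices: a cost bound in terms of the spectrum alone

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We bound the total cost, construction included, of solving a linear system by recursive subdomain deflation. The matrix is symmetric positive definite, or more generally sectorial, and has a bounded stencil on a subset of a $d$-dimensional grid. No sign pattern, element matrices or near-null vectors are needed. Up to logarithmic factors, the cost in exact arithmetic is $\sum_j\min\{j,\kappa_j^{(d-1)/2}\}^{\omega-1}$. Here $\kappa_j=\lambda_n/\lambda_j$ is formed from the eigenvalues of the symmetric part, and $\omega$ is an exponent of matrix multiplication. A randomized method attains the bound for $d=2$ on symmetric positive definite matrices with an arbitrary planar graph.

Consequently the Weyl-type inequality $\lambda_j\ge c(j/n)^{2/d}\lambda_n$ alone gives a nearly linear solver in two dimensions and, with fast matrix multiplication, in three. For a family of power-law spectra in two dimensions, the exponent obtained is optimal unless dense systems can be solved polynomially faster than matrices can be multiplied.

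*2020 Mathematics Subject Classification:* 65F08, 65F50, 65N55, 68Q25

*Keywords and Phrases:* deflation, multilevel methods, eigenvalue distribution, planar graphs, complexity

## 1. Background: deflation and the cost of a solve

Consider a system $Ax=b$ of order $n\ge2$. Suppose for the moment that $A$ is symmetric positive definite (SPD), with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Deflation removes a subspace $\operatorname{span}\{Z\}$ from an iteration and treats it by a coarse problem. If the subspace is spanned by the first $j-1$ eigenvectors, the effective condition number that remains is

$$\kappa_j=\lambda_n/\lambda_j. \tag{1.1}$$

Eigenvectors are dense and expensive, so Nicolaides [18] used vectors supported on subdomains. Frank and Vuik [11] showed that convergence is then governed by the worst local Neumann problem. Their argument needs a semidefinite splitting $A=A^*+C$ in which $Z$ spans the null space of $A^*$. They supply one for diagonally dominant Stieltjes matrices and for finite element matrices. They also suggest solving the coarse problem recursively, and note that their bounds do not cover nonsymmetric matrices.

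We ask whether such structure is needed at all. The numbers (1.1) describe what ideal deflation would achieve. Do they already control the cost of a method that has to find its own subspaces?

We consider two sparsity patterns.

- $A$ is a *grid matrix* if each unknown $i$ has a given position $\xi_i\in\mathbb Z^d$, at most $\nu$ unknowns share a position, and $a_{ik}=0$ whenever $\|\xi_i-\xi_k\|_\infty>1$. The occupied positions may form any set. Wider stencils and quasi-uniform unstructured meshes take this form after grouping unknowns by cells.
- $A$ is a *planar matrix* if the unknowns are attached to the vertices of a planar graph, at most $\nu$ to each, and $a_{ik}\neq0$ only for equal or adjacent vertices. Degrees and geometry are unrestricted.

We call a real matrix $A$ *sectorial* if $S=(A+A^T)/2$ is positive definite and, for a constant $\gamma\ge1$,

$$|\operatorname{Im}z^*Az|\le\gamma\operatorname{Re}z^*Az\qquad(z\in\mathbb C^n). \tag{1.2}$$

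Every SPD matrix is sectorial. From now on $\lambda_j$ and $\kappa_j$ refer to $S$.

We count operations in exact real arithmetic, including square roots and comparisons. Fix $\omega\in(2,3]$ such that matrices of order $k$ can be multiplied in $O(k^\omega)$ operations. The value $2.38$ is admissible [7]. Norms are Euclidean unless indicated, and a bound $\kappa\ge\|A\|\|A^{-1}\|$ is assumed known. Constants may depend on $d,\nu,\gamma,\omega$, and $\tilde O$ also hides a fixed power of $\log(n\kappa)$. We write $u_T$ for a subvector and $X[T]$ for a principal submatrix.

An *approximate inverse* is a linear operator $B$ with $\|I-BA\|\le\frac12$. The iteration $x\leftarrow x+B(b-Ax)$ then reduces the error by a factor $\epsilon$ in $\lceil\log_2(1/\epsilon)\rceil$ steps. Our bounds are expressed through

$$W_s=\sum_{j=1}^n\min\bigl\{j,\ \kappa_j^{(d-1)/2}\bigr\}^{s-1},\qquad 2\le s\le 3. \tag{1.3}$$

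Note that $W_s\ge n$.

**Example.** The discrete Dirichlet Laplacian $A_0$ on a cube satisfies the one-sided Weyl bound

$$\lambda_j\ge c\,(j/n)^{2/d}\lambda_n,\qquad j=1,\dots,n. \tag{1.4}$$

By the min-max principle, so does $A=V^TA_0V+C$, with another constant, if $V$ and $V^{-1}$ have bounded norms and $0\preceq C\preceq\|A_0\|I$. When $V$ and $C$ have bounded stencils, $A$ is a grid matrix. It need not have a sign pattern or be diagonally dominant, and a solver that is given only $A$ does not know its near-null vectors.

For SPD matrices satisfying only (1.4), the best published bounds known to us are those of conjugate gradients and of nested dissection [15]. The table compares them with ours, omitting logarithms and taking $\omega=2.38$.

| | $d=2$, or planar | $d=3$ |
|---|---|---|
| conjugate gradients | $n^{3/2}$ | $n^{4/3}$ |
| nested dissection | $n^{1.19}$ | $n^{1.59}$ |
| Corollary 5.1 | $n$ | $n$ |

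Several authors have obtained faster methods from additional structure. Nearly linear solvers exist for diagonally dominant and block diagonally dominant matrices [22, 13], and for uniformly elliptic operators with rough coefficients [19]. Spectral coarse spaces [23, 2] control the condition number, but the cost depends on how many vectors they select. Compressed nested dissection [12] is fast if certain numerical ranks stay small. Lüscher [16] observed numerically that low modes of the lattice Dirac operator are captured by few vectors per subdomain. Closest in aim are the diffusion wavelets of Coifman and Maggioni [6], which compress powers of a diffusion operator using Weyl-type spectral decay together with assumptions on localized bases. Closest in technique are the local approximation spaces of Bebendorf and Hackbusch [5] and Babuška and Lipton [4], whose dimension bounds come from an underlying elliptic equation.

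In this article we construct an approximate inverse in $\tilde O(W_\omega)$ operations and apply it in $\tilde O(W_2)$ operations. For sectorial grid matrices the method is deterministic (Theorem 3.3). For SPD planar matrices, with $d=2$ in (1.3), it is randomized (Theorem 4.3). Only the global spectrum enters, so the small eigenvalues may be concentrated in any part of the domain. Section 5 derives the consequences and a matching conditional lower bound in two dimensions.

## 2. A dimension bound for local deflation spaces

In Sections 2 and 3, $A$ is a sectorial grid matrix. Scale it so that its largest absolute row or column sum is $1$. Then

$$\sum_{i,k}|a_{ik}||v_i||v_k|\le\|v\|^2,\qquad (3^d\nu)^{-1}\le\|A\|\le1. \tag{2.1}$$

Since $\|A\|\le2\max_{\|z\|=1}|z^*Az|\le4\gamma\lambda_n$, the eigenvalue $\lambda_n$ is bounded below by a constant.

Shrink to $2$ every larger gap between consecutive occupied values of a coordinate. After a translation, all positions lie in $[0,2^J)^d$, where $J=\lceil\log_2 2n\rceil$. The *subdomains of level $l$*, for $0\le l\le J$, are the nonempty dyadic cubes of side $2^l$. We identify a cube with its set of unknowns. For a subdomain $Q$, let $Q^+$ and $Q^{++}$ be the concentric cubes with three and five times its side. Put

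$$M=3^d\nu\kappa+2\cdot4^J,\qquad \beta=3^d,\qquad \delta=\tfrac12(3\beta M)^{-J},\qquad \Lambda=\ln(1/\delta).$$

Then $M\ge\|A^{-1}\|+1$ and $1\le\Lambda=O(\log^2(n\kappa))$.

Define the *width* $w(Q)$ as the least codimension of a subspace of $\mathbb R^n$ on which

$$\|u_Q\|^2\le M^2\bigl(\|(Au)_{Q^+}\|^2+\delta^2\|u\|^2\bigr). \tag{2.2}$$

It counts the components on $Q$ that the equations in $Q^+$ fail to determine. These are the components that we shall deflate.

We need two preliminary lemmas. The first is an exponentially weighted estimate in the manner of Agmon [1].

**Lemma 2.1** *Let $\Phi=\operatorname{diag}(\phi_i)$ be real, with $|\phi_i-\phi_k|\le\alpha\le1$ whenever $a_{ik}\ne0$. Then for all $v\in\mathbb R^n$,*

$$v^Te^{\Phi}Ae^{-\Phi}v\ \ge\ \tfrac12v^TSv-3\gamma^2\alpha^2\|v\|^2.$$

*Proof.* Let $t=\sum a_{ik}(\phi_i-\phi_k)v_iv_k$. Since $|e^y-1-y|\le y^2$ for $|y|\le1$, (2.1) shows that the left side is at least $v^TSv+t-\alpha^2\|v\|^2$.

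To bound $t$, take $z=e^{2\mathrm i\gamma\Phi}v$. From $|e^{\mathrm iy}-1-\mathrm iy|\le y^2/2$ we obtain

$$z^*Az=v^TSv-2\mathrm i\gamma t+\eta,\qquad|\eta|\le2\gamma^2\alpha^2\|v\|^2.$$

Condition (1.2) gives $2\gamma|t|\le\gamma v^TSv+(1+\gamma)|\eta|$. Hence $|t|\le\frac12v^TSv+\gamma(1+\gamma)\alpha^2\|v\|^2$. Finally, $1+\gamma+\gamma^2\le3\gamma^2$. □

**Lemma 2.2** *Let $Q$ have level $l\ge1$, and put $L=2^l$ and $\tau_l=8\gamma^2\Lambda^2/L^2$.*

(i) *$w(Q)=O(L^{d-1})$, and $w(Q)=0$ if $l=J$.*

(ii) *$w(Q)$ is at most the number of eigenvalues of $S[Q^+]$ below $\tau_l$.*

*Proof.* Write $1_T$ for the coordinate projection onto $T$.

(i) Require $u$ to vanish on the layer just inside the boundary of $Q$ and on the layer just outside it. These are $O(L^{d-1})$ conditions. They imply $A1_Qu=1_QAu$, so $\|u_Q\|\le\|A^{-1}\|\|(Au)_Q\|$. For $l=J$ this holds without any condition.

(ii) Put $\alpha=\Lambda/L$ and $\phi_i=\alpha\max\{0,L-\operatorname{dist}(\xi_i,Q)\}$, using the $\ell_\infty$ distance to the lattice points of the cube. Then $e^{\phi_i}=1/\delta$ on $Q$, and $\phi_i=0$ on the outermost layer of $Q^+$.

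Let $v=1_{Q^+}e^\Phi u$. Require $v_{Q^+}$ to be orthogonal to the eigenvectors of $S[Q^+]$ with eigenvalue below $\tau_l$. This imposes the stated number of linear conditions on $u$. If $\alpha>1$, then $\tau_l>\|S\|$, so $v=0$ and (2.2) holds. Otherwise $v^TSv\ge8\gamma^2\alpha^2\|v\|^2$, and Lemma 2.1 gives

$$\alpha^2\|v\|^2\le v^Te^\Phi A1_{Q^+}u=v^Te^\Phi Au-v^Te^\Phi A(I-1_{Q^+})u.$$

The last term involves only rows in the outermost layer of $Q^+$, where the weight is $1$. Therefore

$$\alpha^2\|v\|\le\delta^{-1}\|(Au)_{Q^+}\|+\|u\|.$$

Since $\|u_Q\|\le\delta\|v\|$ and $\alpha^{-2}\le4^J\le M/2$, inequality (2.2) follows. □

The two local bounds combine into a global one.

**Lemma 2.3** *For $1\le l\le J$ and $2\le s\le3$, the subdomains of level $l$ satisfy*

$$\sum_Qw(Q)^s=O\bigl(\Lambda^{(d-1)(s-1)}W_s\bigr).$$

*Proof.* Let $N$ be the number of eigenvalues of $S$ below $\tau_l$. Divide the subdomains into $4^d$ classes according to their cube indices modulo $4$. Within a class, the sets $Q^+$ are disjoint and are not coupled by $S$. The direct sum of their matrices $S[Q^+]$ is therefore a principal submatrix of $S$. By Cauchy interlacing and Lemma 2.2(ii), the widths in one class sum to at most $N$.

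Let $X=O(2^{l(d-1)})$ be the bound in Lemma 2.2(i). Using the indices $j\ge N/2$ in the last step, we have

$$\sum_Qw(Q)^s\le4^dN\min\{N,X\}^{s-1}\le4^d2^s\sum_{j\le N}\min\{j,X\}^{s-1}.$$

For $j\le N$, the inequality $\lambda_j<\tau_l$ gives $2^l=O(\Lambda\sqrt{\kappa_j})$. Thus $X=O(\Lambda^{d-1}\kappa_j^{(d-1)/2})$ in every term. □

## 3. Recursive subdomain deflation

It remains to find spaces of these dimensions without returning to the fine grid on each level. We use local least squares problems for this purpose. They measure the residual of the original equations, so Lemma 2.3 applies on every level and no spectral information about coarse matrices is needed. Passing local Gram matrices from level to level is also a feature of the least squares multigrid method of [21].

We use the following facts of dense linear algebra.

- Inversion of a nonsingular matrix of order $k$ takes $\tilde O(k^\omega)$ operations. QR factorization of an $N\times k$ matrix, $N\ge k$, takes $\tilde O(Nk^{\omega-1})$ operations [9].
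- Given a symmetric $G$ of order $k$ and $0<\eta<1$, one can deterministically compute an orthogonal $V$ and a diagonal $\Theta$ with $\|G-V\Theta V^T\|\le\eta\|G\|$ in $k^\omega\log^{O(1)}(2k/\eta)$ operations [20]. A nearly orthogonal computed factor can be made orthogonal by a QR factorization.

### 3.1 Construction of the deflation spaces

We construct matrices $Z_0=I,Z_1,\dots,Z_J$ with orthonormal columns. Each column of $Z_l$ is supported on one subdomain $Q$ of level $l$. Let $m_Q$ be the number of columns belonging to $Q$, and put $\delta_l=(3M)^{l-1}\delta$.

Suppose $Z_{l-1}$ is known, and let $Q$ have level $l$. Let $F_Q$ be the submatrix of $AZ_{l-1}$ with rows in $Q^+$ and columns supported in $Q^{++}$. The other columns vanish on these rows. Let $R_Q$ restrict a coefficient vector on $Q^{++}$ to the coefficients on $Q$. Define

$$K_Q=F_Q^TF_Q+\delta_l^2I,\qquad G_Q=R_QK_Q^{-1}R_Q^T.$$

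Diagonalize $G_Q$ with absolute error at most $M^2$. Relative error $\delta^2$ suffices, since $\|G_Q\|\le\delta^{-2}$. Let $Y_Q$ contain the computed eigenvectors whose computed eigenvalues exceed $2M^2$, and set

$$Y_l=\operatorname{diag}(Y_Q),\qquad Z_l=Z_{l-1}Y_l.$$

**Lemma 3.1** *For every $Q$ of level $l\ge1$ we have $m_Q\le w(Q)$. With $\|v\|_{K_Q}^2=v^TK_Qv$, we also have*

$$\|(I-Y_QY_Q^T)R_Qv\|\le2M\|v\|_{K_Q}\quad\text{for all }v. \tag{3.1}$$

*Proof.* Extend $v$ by zero and put $u=Z_{l-1}v$. Then $\|u\|=\|v\|$, $\|u_Q\|=\|R_Qv\|$ and $(Au)_{Q^+}=F_Qv$. As $\delta_l\ge\delta$, (2.2) gives $\|R_Qv\|\le M\|v\|_{K_Q}$ on a subspace of codimension at most $w(Q)$. Hence at most $w(Q)$ eigenvalues of $G_Q$ exceed $M^2$, and at most $w(Q)$ computed eigenvalues exceed $2M^2$.

With $\Pi=I-Y_QY_Q^T$, we have $\|\Pi R_QK_Q^{-1/2}\|^2=\|\Pi G_Q\Pi\|\le3M^2$. This proves (3.1). □

In particular, $Z_J$ has no columns.

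### 3.2 The approximate inverse

Given $b$, put $g_0=0$. For $l=1,\dots,J$, define $y_l$ subdomain by subdomain, and then $g_l$, by

$$(y_l)_Q=R_QK_Q^{-1}F_Q^T(b-Ag_{l-1})_{Q^+},\qquad g_l=g_{l-1}+Z_{l-1}y_l. \tag{3.2}$$

Set $Bb=g_J$. The next lemma shows that after step $l$ the error lies in $\operatorname{span}\{Z_l\}$, apart from a small remainder.

**Lemma 3.2** *Let $Ax=b$. For $0\le l\le J$ we can write*

$$x-g_l=Z_lc_l+e_l,\qquad\|c_l\|\le\beta^l\|x\|,\qquad\|e_l\|\le\delta_{l+1}\beta^l\|x\|.$$

*Consequently $\|I-BA\|\le\frac12$.*

*Proof.* Take $c_0=x$ and $e_0=0$. Assume the claim for $l-1$, and abbreviate $c=c_{l-1}$ and $e=e_{l-1}$. For $Q$ of level $l$, let $c^Q$ consist of the coefficients of $c$ on $Q^{++}$. Then $(b-Ag_{l-1})_{Q^+}=F_Qc^Q+(Ae)_{Q^+}$. By (3.2), the block of $c-y_l$ on $Q$ is $R_Qv_Q$, where

$$v_Q=K_Q^{-1}\bigl(\delta_l^2c^Q-F_Q^T(Ae)_{Q^+}\bigr).$$

The vector $(F_Qv_Q,\delta_lv_Q)$ is the orthogonal projection of $(-(Ae)_{Q^+},\delta_lc^Q)$ onto the range of $v\mapsto(F_Qv,\delta_lv)$. Therefore

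$$\|v_Q\|_{K_Q}^2\le\delta_l^2\|c^Q\|^2+\|(Ae)_{Q^+}\|^2.$$

The cubes $Q^{++}$ overlap at most $5^d$ times, and the cubes $Q^+$ at most $3^d$ times. Since $5^d+3^d\le\beta^2$, the induction hypothesis gives

$$\sum_Q\|v_Q\|_{K_Q}^2\le\delta_l^2\beta^{2l}\|x\|^2. \tag{3.3}$$

Now $x-g_l=Z_{l-1}(c-y_l)+e$. Put

$$c_l=Y_l^T(c-y_l),\qquad e_l=e+Z_{l-1}(I-Y_lY_l^T)(c-y_l).$$

The bound on $c_l$ follows from (3.3) and $K_Q\succeq\delta_l^2I$. By (3.1) and (3.3),

$$\|e_l\|\le(\delta_l\beta^{l-1}+2M\delta_l\beta^l)\|x\|\le\delta_{l+1}\beta^l\|x\|.$$

For $l=J$ the term $Z_Jc_J$ is absent, and $\delta_{J+1}\beta^J=\frac12$. □

We can now state the main result for grids.

**Theorem 3.3** *For every sectorial grid matrix, an approximate inverse can be constructed deterministically in $\tilde O(W_\omega)$ operations and applied in $\tilde O(W_2)$ operations.*

*Proof.* By Lemma 3.2, only the cost remains to be bounded. The matrices $Z_l$ are never formed. For a subdomain $P$ of level $l$ we store the nonzero blocks of

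$$E_P=(1_PAZ_l)^T(1_PAZ_l),\qquad f_P=(1_PAZ_l)^T(b-Ag_l).$$

They involve only columns supported in $P^+$. On level $0$ they cost $O(n)$ operations in total. For $Q$ of level $l$, with $P$ ranging over level $l-1$, we have

$$F_Q^TF_Q=\sum_{P\subset Q^+}E_P,\qquad F_Q^T(b-Ag_{l-1})_{Q^+}=\sum_{P\subset Q^+}f_P,$$

$$E_Q=Y_l^T\Bigl(\sum_{P\subset Q}E_P\Bigr)Y_l,\qquad f_Q=Y_l^T\sum_{P\subset Q}(f_P-E_Py_l).$$

At the end, $g_J=y_1+Y_1(y_2+Y_2(y_3+\cdots))$.

The work for $Q$ thus consists of a bounded number of dense operations of order at most $\sum_{P\subset Q^{++}}m_P$. This sum has at most $10^d$ terms, and each $P$ occurs in at most $5^d$ such sums. Summing over all levels, construction costs $\tilde O(n+\sum_Pm_P^\omega)$ and application costs $\tilde O(n+\sum_Pm_P^2)$. On level $0$ we have $m_P\le\nu$. On the other levels, apply Lemmas 3.1 and 2.3. □

## 4. Application to planar matrices

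A planar graph need not have a hierarchy of subdomains with few neighbours each. We therefore replace cubes by strips of breadth-first layers. In place of the spaces $Z_l$ we use sparse diagonal shifts that lift the small eigenvalues.

In this section $A$ is an SPD planar matrix and $d=2$. The parameters $J$ and $\Lambda$ are chosen anew. The unknowns can be coloured with $6\nu$ colours so that coupled unknowns differ in colour, and hence $A\preceq6\nu\operatorname{diag}(A)$. After division by $6\nu\max_ia_{ii}$ we have $(6\nu)^{-1}\le\lambda_n\le1$.

### 4.1 Strips and low-rank blocks

The first lemma is a form of the layered separator property of planar graphs [10].

**Lemma 4.1** *In $\tilde O(n)$ operations one can order the unknowns and divide them into layers with the following properties. Coupled unknowns lie in equal or consecutive layers. For each cut of the order into an initial and a final segment, some set with $O(\log n)$ unknowns per layer meets every coupled pair separated by the cut.*

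*Proof.* We may assume that there are at least three vertices and that each carries an unknown. Complete the graph to a plane triangulation, and take the layers of a breadth-first tree. The edges outside this tree are dual to a spanning tree of the faces, of degree at most three. Each of them closes a cycle with at most two vertices per layer. Removing the dual edge splits the faces into those inside and those outside that cycle.

Root the tree of faces and list it in preorder, always visiting the child with the largest subtree last. Assign each vertex to an incident face, and order the unknowns by these faces.

Consider a cut whose last initial unknown belongs to the face $f$. The dual tree edges that leave the set of faces listed up to $f$ start at $f$ or at an ancestor with an unvisited child. At such an ancestor, the path to $f$ enters a subtree of at most half the size. So there are $O(\log n)$ such edges. Take the unknowns on their cycles and on the three vertices of $f$.

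A coupled pair separated by the cut either has an unknown assigned to $f$, or has its two faces on opposite sides of one of these cycles. In the second case, planarity forces one of its vertices to lie on the cycle. □

Let $U$ be a union of $L$ layers and let $D\succeq0$ be diagonal. At every cut, the off-diagonal block of $(A+D)[U]$ has its nonzeros in $O(L\log n)$ rows and columns, and so has rank $O(L\log n)$. By the formula for a $2\times2$ block inverse, the corresponding block of $((A+D)[U])^{-1}$ has the same rank.

Bisect the ordered set of all unknowns recursively. Every subset inherits this binary tree, which has depth $O(\log n)$. A matrix on a subset is in *format $w$* if we store its diagonal and, for each block between sibling nodes, a factorization with inner dimension at most $w$. Inner dimensions are also kept no larger than the size of the parent node. Computation in this format is standard [3].

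**Lemma 4.2** *For matrices in format $w$ on at most $N$ unknowns, multiplication by a vector costs $\tilde O(N\min\{N,w\})$ operations. Each of the following costs $\tilde O(N\min\{N,w\}^{\omega-1})$ operations:*

(i) *restriction, padding with zeros, transposition, or addition of two matrices;*

(ii) *exact inversion of an SPD matrix, with the result in format $O(w\log n)$;*

(iii) *truncation of all sibling blocks to a prescribed rank, with errors optimal up to $\eta$ times the norm of the block, provided $\log(1/\eta)=\tilde O(1)$.*

*Proof.* The first claim and (i) follow by working on the factors, multiplying out any block whose inner dimension has become too large.

For (ii), let $X$ be the matrix and let a node $t$ have children $t',t''$. Then $X[t]$ differs from $X_0=\operatorname{diag}(X[t'],X[t''])$ by a matrix of rank at most $2w$, and both are nonsingular. Woodbury's formula writes $X[t]^{-1}$ as $X_0^{-1}$ plus a correction of rank at most $2w$. To compute the correction, we apply those already found below $t$ to $O(\min\{|t|,w\})$ vectors and invert one matrix of that order. This costs $\tilde O(|t|\min\{N,w\}^{\omega-1})$. The sizes $|t|$ sum to $O(N\log n)$, and each sibling block receives $O(\log n)$ corrections.

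For (iii), orthogonalize the two factors and diagonalize the Gram matrix of the small core, using the facts listed in Section 3. □

### 4.2 Recursion with sparse shifts

The shifts are chosen by recursive ridge leverage score sampling, an idea used for kernel matrices in [17]. We need the following matrix Chernoff bound [24]. If independent positive semidefinite random matrices of order $n$ have norms at most $R$ and their sum has mean $I$, then the sum is $\succeq(1-\epsilon)I$ except with probability at most $ne^{-\epsilon^2/(2R)}$.

**Theorem 4.3** *For every SPD planar matrix, a randomized algorithm succeeds with probability at least $4/5$ in constructing, within $\tilde O(W_\omega)$ operations, an approximate inverse that can be applied in $\tilde O(W_2)$ operations. Here $d=2$ in (1.3).*

*Proof.* Choose $J=O(\log(n\kappa))$ so large that, with $\theta=16J^2\ln(20Jn^2)$,

$$480\,\nu J\theta\,n\kappa\,4^{-J}<1. \tag{4.1}$$

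Let $\Lambda$ be a sufficiently large integer of order $\log^2(n\kappa)$. A *strip of level $l$* consists of the layers with indices in $[a2^l\Lambda,(a+1)2^l\Lambda)$ for an integer $a$. For a nonempty strip $U$, let $U^+$ be its union with the two adjacent strips.

*Step 1: the shifts.* We define diagonal matrices $D_l\succeq0$ with supports $T_l$, starting from $D_0=I$. Put $G_l=(A+D_l)^{-1}$ and $d_i=(D_l)_{ii}$. Step 3 supplies, for $i\in T_l$, a number $h_i$ within a factor $2$ of $(G_l)_{ii}$. Let $p_i=\min\{1,\theta d_ih_i\}$. Independently for each $i\in T_l$, set

$$(D_{l+1})_{ii}=\begin{cases}d_i/(4p_i)&\text{with probability }p_i,\\0&\text{otherwise.}\end{cases}$$

Entries outside $T_l$ remain zero. By induction $D_l\preceq I$. Indeed, this bound implies $(G_l)_{ii}\ge\frac12$, and then $d_i/(4p_i)\le1/\theta$ whenever $p_i<1$.

For a strip $U$ of level $l+1$, let $D^U$ equal $D_{l+1}$ on $U^+$ and $D_l$ elsewhere. We claim that, with probability at least $9/10$,

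$$A+D\succeq\tfrac14\bigl(1-\tfrac1{2J}\bigr)(A+D_l)\quad\text{for all }l<J\text{ and all }D\in\{D_{l+1}\}\cup\{D^U\}_U. \tag{4.2}$$

Condition on the past, and assume that (4.2) has held so far. The mean $\bar A$ of $A+D$ satisfies $\bar A\succeq\frac14(A+D_l)$. After congruence by $\bar A^{-1/2}$, each random diagonal term with $p_i<1$ has norm at most $d_i(G_l)_{ii}/p_i\le2/\theta$. The deterministic part can be divided into equally small terms. Each inequality therefore fails with probability at most $ne^{-\theta/(16J^2)}=1/(20Jn)$. There are at most $2Jn$ inequalities, which proves the claim.

Since $(1-\frac1{2J})^J\ge\frac12$, (4.2) places the spectra of $A+D_{l+1}$ and $A+D^U$ in $[\frac12 4^{-(l+1)},2]$.

*Step 2: the sizes.* For the analysis only, continue with all $p_i=1$ after any failure of (4.2). Then $\mathbb ED_l=4^{-l}I$. Put

$$n_l=\sum_j\min\{1,\kappa_j4^{-l}\}.$$

The function $D\mapsto\operatorname{tr}D(A+D)^{-1}=n-\operatorname{tr}A(A+D)^{-1}$ is concave. By Jensen's inequality,

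$$\mathbb E\operatorname{tr}D_lG_l\le\sum_j\frac{4^{-l}}{\lambda_j+4^{-l}}\le24\nu\,n_{l+1}.$$

Before any failure, the conditional mean of $|T_{l+1}|$ is at most $2\theta\operatorname{tr}D_lG_l$. By Markov's inequality, with probability at least $4/5$ both (4.2) and

$$|T_l|\le480\,\nu J\theta\,n_l\qquad(0\le l\le J) \tag{4.3}$$

hold. In that case $T_J$ is empty, by (4.1).

*Step 3: computing the compressed inverses.* Let $H_l=G_l[T_{l-1}]$, with $T_{-1}=T_0$. We compute an approximation $\tilde H_l$, using (4.2) only for the shifts up to $D_l$. For each strip $U$ of level $l$, we store the rows of $\tilde H_l$ in $U$. They are supported in $U^+$ and kept in format $w_l=O(2^l\Lambda\log n)$.

Locality follows from polynomial approximation, as in [8]. By the Chebyshev bound, a polynomial of degree less than $2^l\Lambda$ approximates $1/t$ on $[\frac12 4^{-l},2]$ with error at most $4^{l+1}e^{-\Lambda}$. The rows in $U$ of this polynomial in $A+D_l$ involve only the entries in $U^+$. Hence the matrices

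$$(A+D_l)^{-1},\qquad((A+D_l)[U^+])^{-1},\qquad(A+D^U)^{-1}\quad(l\ge1) \tag{4.4}$$

have the same rows in $U$, up to an error $2\cdot4^{l+1}e^{-\Lambda}$. The second matrix is padded with zeros. By Section 4.1, its sibling blocks have rank at most $w_l$.

For $l=0$, invert each $(A+I)[U^+]$, keep the rows in $U$, and truncate to format $w_0$. To put the input into the format, take a greedy maximal matching in each sibling block. Its endpoints cover the nonzeros with at most twice the least number of rows and columns.

Now let $U$ be a strip of level $l+1$, and put $T=T_l\cap U^+$ and $\Delta=(D_l-D_{l+1})[T]$. The matrix $H_l[T]^{-1}$ is the Schur complement of $A+D_l$ onto $T$. Therefore

$$(A+D^U)^{-1}[T]=\bigl(H_l[T]^{-1}-\Delta\bigr)^{-1}. \tag{4.5}$$

Evaluate the right side with $H_l[T]$ replaced by the symmetric part of $\tilde H_l[T]$, which is assembled from at most six stored strips. Keep the rows in $U$ and truncate to format $w_{l+1}$, with tolerance $e^{-\Lambda}$. This defines $\tilde H_{l+1}$.

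Let $\eta_l=\|\tilde H_l-H_l\|$. The two matrices inverted on the right of (4.5) are SPD, and they and their inverses have norms at most $2\cdot4^J=(n\kappa)^{O(1)}$. Suppose $\eta_l$ is below a suitable fixed negative power of $n\kappa$. Then the perturbed matrices are SPD, and (4.5) is evaluated with error $(n\kappa)^{O(1)}\eta_l$. By (4.4), the retained rows are within $(n\kappa)^{O(1)}(\eta_l+e^{-\Lambda})$ both of the rows of $H_{l+1}$ and of a matrix in format $w_{l+1}$. The second fact bounds the truncation error. Summing over blocks and strips gives

$$\eta_0\le(n\kappa)^Ce^{-\Lambda},\qquad\eta_{l+1}\le(n\kappa)^C(\eta_l+e^{-\Lambda}),$$

with $C$ independent of $\Lambda$. Thus $\eta_l\le(n\kappa)^{O(J)}e^{-\Lambda}$, and the choice of $\Lambda$ maintains the required smallness. In particular $\eta_l\le\frac14$, so the diagonal of $\tilde H_l$ provides the numbers $h_i$ of Step 1.

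*Step 4: the approximate inverse.* The identities $A^{-1}=G_l+G_lD_lA^{-1}=G_l+A^{-1}D_lG_l$ give, with padding by zeros understood,

$$A^{-1}[T_{l-1}]=H_l+H_lD_lH_l+H_lD_l\,A^{-1}[T_l]\,D_lH_l,\qquad l=1,\dots,J.$$

Here $T_0$ contains all unknowns and $T_J$ is empty. Define $B$ by this recursion with $\tilde H_l$ in place of $H_l$. Each level needs two multiplications by $\tilde H_l$ and one recursive call. Errors grow by at most a factor $(n\kappa)^{O(1)}$ per level. Hence $\|I-BA\|\le\|B-A^{-1}\|\le(n\kappa)^{O(J)}e^{-\Lambda}\le\frac12$.

*Step 5: the cost.* Put $X_l=\min\{n_l,2^l\}$. Each unknown lies in at most three sets $U^+$ of a given level. By Lemma 4.2 and (4.3), the cost is $\tilde O(n+\sum_ln_lX_l^{s-1})$, with $s=\omega$ for construction and $s=2$ for application.

Write $t_j=\min\{1,\kappa_j4^{-l}\}$. As $t_j\le1$, the indices $j\ge n_l/2$ contribute at least half of $n_l=\sum_jt_j$. As $s\le3$, we have $t_j\le(\kappa_j4^{-l})^{(s-1)/2}$. For those indices, therefore,

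$$t_jX_l^{s-1}\le\min\{2j,\sqrt{\kappa_j}\}^{s-1}.$$

It follows that $n_lX_l^{s-1}\le8W_s$ on every level. □

## 5. Additional considerations

In this section we evaluate the bounds for particular spectra, examine their sharpness, and comment on matrices that are not sectorial.

### 5.1 Nearly linear cost

**Corollary 5.1** *Let $A$ be a sectorial grid matrix satisfying (1.4) with a fixed $c>0$. Suppose that $d=2$, or that $d=3$ and $\omega\le5/2$. Then $Ax=b$ can be solved to relative error $\epsilon\le\frac12$ in $n\log^{O(1)}n\cdot\log(1/\epsilon)$ operations, construction included. The same holds with probability at least $4/5$ for SPD planar matrices satisfying (1.4) with $d=2$.*

*Proof.* We have $\|A\|\|A^{-1}\|\le4\gamma\kappa_1=O(n^{2/d})$, so $\kappa$ may be taken polynomial in $n$. Moreover,

$$W_s=O\Bigl(\sum_j(n/j)^{(d-1)(s-1)/d}\Bigr)=O(n\log n)$$

whenever $(d-1)(s-1)\le d$. Apply Theorems 3.3 and 4.3. □

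*Remark.* The condition $(d-1)(s-1)\le d$ holds for $s=2$ in every dimension. Under (1.4), application of $B$ is therefore always nearly linear, although for $d\ge4$ we do not obtain this for the construction. The corollary also remains true if the first $n^{1/\omega}$ eigenvalues violate (1.4), provided $\kappa$ stays polynomial in $n$, since they contribute at most $n$ to $W_\omega$.

With classical matrix multiplication, the bound for $d=2$ takes the simple form $W_3\le\lambda_n\operatorname{tr}S^{-1}$. Up to logarithms, the work per unknown is at most the average of the effective condition numbers (1.1).

### 5.2 Sharpness in two dimensions

Kyng and Zhang [14] showed that several structured classes of systems are as hard as general ones. Here an elementary embedding suffices, because its spectrum can be controlled.

For $0<q\le2$, let $\mathcal A_q$ be the class of SPD grid matrices on a square two-dimensional grid, with two unknowns per point, such that

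$$\kappa_j\le144\,(n/j)^q\qquad\text{for all }j>n^{q/(q+2)}.$$

**Theorem 5.2** (i) *Systems in $\mathcal A_q$ can be solved to relative error $\epsilon\le\frac12$ in $\tilde O(n^\rho\log(1/\epsilon))$ operations, with $\rho=\max\{1,\ \omega q/(q+2)\}$.*

(ii) *Suppose such a bound holds for some exponent $\rho\ge1$. Then every nonsingular dense system of order $k$ and condition number at most $\kappa$ can be solved to relative error $\epsilon$ in $k^{\rho(q+2)/q}\log^{O(1)}(k\kappa/\epsilon)$ operations.*

*Proof.* (i) Let $k_0=n^{q/(q+2)}$, so that $(n/k_0)^{q/2}=k_0$. The indices $j\le k_0$ contribute at most $k_0^\omega$ to $W_\omega$. The others contribute

$$O\Bigl(\sum_{j>k_0}(n/j)^{q(\omega-1)/2}\Bigr)=O\bigl((n+k_0^\omega)\log n\bigr).$$

Apply Theorem 3.3.

(ii) Let the dense system be $Cy=f$, scaled so that $\max|c_{ab}|=1/(4k)$. Place unknowns $x_{ab}$ and $s_{ab}$ at the points of a $k\times k$ grid. With $s_{a0}=0$, impose

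$$x_{ab}-x_{a+1,b}=0\quad(a<k),\qquad s_{ab}-s_{a,b-1}-c_{ab}x_{ab}=0,\qquad s_{ak}=f_a.$$

This is a square system $Fu=g$ of order $2k^2$. Its solution has $x_{ab}=y_b$ and $\|u\|\le2k\|y\|$. For an arbitrary right-hand side, summing the equations along grid lines gives $\|F^{-1}\|\le k^{O(1)}(1+\|C^{-1}\|)$. Also $\|F\|\le3$.

Delete the terms $c_{ab}x_{ab}$ to obtain $F_0$, so that $\|F-F_0\|\le1/(4k)$. The matrix $F_0^TF_0$ is a direct sum of $k$ Neumann and $k$ Dirichlet second difference matrices of order $k$. The singular values of $F_0$ are therefore

$$2\sin\frac{\pi t}{2k}\quad(0\le t<k),\qquad2\sin\frac{\pi t}{2k+2}\quad(1\le t\le k),$$

each repeated $k$ times. Both expressions are at least $t/k$. For $k<j\le2k^2$, choose $t\ge1$ with $(2t-1)k<j\le(2t+1)k$. The $j$th smallest singular value of $F_0$ is at least $t/k$. That of $F$ is then at least $3t/(4k)\ge j/(4k^2)$.

Extend $F^TF$ by the identity to a square grid with $n=2\lceil k^{(q+2)/(2q)}\rceil^2$ unknowns. Then $(n/k)^q\ge k^2$ and $k\le n^{q/(q+2)}$. For $j>k$, using $q\le2$,

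$$\kappa_j\le9\max\{1,16k^4/j^2\}\le144\,(n/j)^q.$$

The extended matrix thus lies in $\mathcal A_q$. It is built in $O(n)$ operations, and its condition number is polynomial in $k\kappa$. Solving the extended normal equations to relative error $\epsilon/(2k)$ yields $y$ to relative error $\epsilon$. □

Let $\omega_0$ be the infimum of the admissible exponents $\omega$. By Theorem 5.2, the optimal exponent for $\mathcal A_q$ is exactly $\max\{1,\omega_0q/(q+2)\}$, unless dense systems with polynomial condition number can be solved with an exponent below $\omega_0$.

### 5.3 General nonsymmetric matrices

Let $A$ be any nonsingular grid matrix, with singular values $\sigma_1\le\dots\le\sigma_n$. Then $A^TA$ is an SPD grid matrix for the positions $\lfloor\xi_i/2\rfloor$. Theorem 3.3 applies to the normal equations, with $\kappa_j=(\sigma_n/\sigma_j)^2$. In particular, under the same restrictions on $d$ and $\omega$, the conclusion of Corollary 5.1 holds whenever $\sigma_j\ge c(j/n)^{1/d}\sigma_n$. This is the Weyl bound of a first-order elliptic system.

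Section 3 uses sectoriality only to estimate the widths. For any nonsingular grid matrix, the construction therefore costs $\tilde O(n+\sum_Qw(Q)^\omega)$. Suppose the block of $A^{-1}$ with rows in $Q$ and columns outside $Q^+$ has at most $r$ singular values above $\delta$. Splitting $u=A^{-1}(Au)$ along $Q^+$ gives $\|u_Q\|\le\|A^{-1}\|\|(Au)_{Q^+}\|+\delta\|u\|$ on a subspace of codimension at most $r$, so $w(Q)\le r$. Thus an existence theorem for low-rank approximations of these blocks, to accuracy $\delta$, yields a cost bound for an actual solver.

## 6. Conclusions

For sectorial grid matrices and SPD planar matrices, the effective condition numbers of ideal eigenvector deflation bound the cost of a method that computes only local objects. A one-sided Weyl bound suffices for nearly linear cost in two dimensions and, with fast matrix multiplication, in three. On the classes $\mathcal A_q$, a better exponent would give a dense solver faster than matrix multiplication.

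These results are operation counts in exact arithmetic. The logarithmic factors are large, rounding errors have not been analysed, and no claim is made about practical performance. We do not know whether (1.4) permits a nearly linear construction for $d\ge4$, or for $d=3$ with classical matrix multiplication.
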